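# Deeper Proxies Can Give Worse Shapley Interactions: Exact Bias and Optimal Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy-based estimators fit a tree ensemble to sampled coalitions and report the Shapley interactions of the ensemble. In large games a Monte Carlo residual correction is too noisy to use, so accuracy rests on the proxy alone. We determine the bias that remains when the budget and the number of trees are unlimited and only the depth $d$ is bounded.

For bounded games with $n$ players, size-uniform sampling, large $n$ and $d\le n^{3/4}$, the worst-case bias at interaction order $s$ is $\Theta(d^{s-3/2}e^{-d^2/(2n)})$. Depth therefore helps Shapley values. At every order $s\ge2$, however, the bias grows until $d\asymp\sqrt n$, and it disappears only past the sharp threshold $d=\sqrt{(s-3/2)\,n\ln n}$. For $s\ge3$, a simple voting game already diverges, and no fixed positive mixing density for the sampler prevents divergence.

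Extracting a *different* index from the same trees reduces the bias to $O(d^{-2})$ for every $n$, with no further evaluations. No function of the proxy has a better dimension-free rate. We also find the optimal trade-off between this bias and exactness on low-order games.

## 1 Introduction

Shapley interactions describe how groups of features or data points jointly affect a model. The model is represented by a game $\nu:2^N\to\mathbb R$ on the players $N=\{1,\dots,n\}$. The Shapley interaction index [1] of a nonempty set $S$ is

$$
\phi_S(\nu):=\sum_{T\subseteq N\setminus S}\frac{\Delta_S\nu(T)}{(n-s+1)\binom{n-s}{t}},\qquad \Delta_S\nu(T):=\sum_{A\subseteq S}(-1)^{s-|A|}\nu(T\cup A),
$$

where $s=|S|$ and $t=|T|$. The case $s=1$ is the Shapley value.

ProxySHAP, due to Thies et al. [2], estimates these indices by fitting a tree ensemble to coalitions of uniformly random size and computing the indices of the ensemble exactly. Its optional residual correction has a variance factor of order $n^{s-1}$ for $s\ge2$. Its authors therefore advise omitting the correction in large games unless the budget is very large. They note that the uncorrected estimator is inconsistent, and they find empirically that large budgets favor deeper trees.

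This raises a question: **how large is the bias of the uncorrected proxy, and does depth remove it?**

### 1.1 Estimating Interactions from a Proxy

Tree proxies also underlie ProxySPEX [3] and RegressionMSR [4]. The standard guarantee for a proxy $h$ is $|\phi_S(\nu)-\phi_S(h)|\le2^s\|\nu-h\|_\infty$ (see, e.g., [5]). It requires uniform accuracy, which a least-squares fit need not have.

Exact results are known when the regression weights match the index. Unweighted regression preserves Banzhaf interactions [6], and product weights preserve weighted Banzhaf interactions [7]. The Shapley kernel preserves Shapley values, for linear fits [8] and for polynomial fits [9]. Tsai et al. [10] express top-order regression coefficients as cardinal-probabilistic indices, which corresponds to the case $s=d$ below. For Shapley interactions, Fumagalli et al. [11] observed that a single Shapley-kernel regression is inconsistent, and they designed order-specific weights. We know of no earlier result that quantifies the bias as a function of depth.

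Our analysis reduces the question to Jacobi series, whose failure to converge in some norms is classical [12]. Our correction borrows the idea of de la Vallée Poussin summation. Downweighting extreme coalition sizes has also been used to control variance [13].

### 1.2 Contributions

1. **Exact bias.** We show that the Shapley interaction of the optimal proxy is an explicit signed index of the true game, given by a kernel that does not depend on $n$ (Theorem 3.1 and Corollary 3.2).
2. **Growth with depth.** We determine the worst-case bias up to constants for all $d\le n/3$. We also give the sharp rate for monotone games and an obstruction for general mixture samplers (Theorems 3.3–3.5).
3. **Optimal correction.** Changing only the leaf weights in the extraction step gives bias $O(d^{-2})$. We prove a matching lower bound for arbitrary post-processing, along the whole trade-off with exactness (Theorem 3.6).

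## 2 Background

**Interaction Profiles.** Let $m_T(\nu):=\Delta_T\nu(\emptyset)$ be the Möbius transform. Let $\mathbb E_p$ denote expectation when each player joins $T$ independently with probability $p$. The *profile* of $S$ is the polynomial

$$
\nu_S(p):=\mathbb E_p[\Delta_S\nu(T\setminus S)]=\sum_{T\supseteq S}m_T(\nu)\,p^{t-s}.
$$

It satisfies $\phi_S(\nu)=\int_0^1\nu_S(p)\,dp$ [14, 6]. For a polynomial $\rho$, we define the signed index

$$
\phi^\rho_S(\nu):=\int_0^1\rho(p)\,\nu_S(p)\,dp .
$$

**The Optimal Proxy.** Let $\mathcal G_d$ be the space of games with $m_T=0$ for all $t>d$, and put $\mathcal G_{-1}=\{0\}$. This is exactly the set of ensembles of trees of depth at most $d$. Indeed, every leaf indicator lies in $\mathcal G_d$, and every conjunction of at most $d$ players is such a tree. It is also the class of linear proxies in [2] with all terms up to order $d$.

We write $\hat\nu_d$ for the minimizer of $\sum_T\kappa(T)(\nu(T)-h(T))^2$ over $h\in\mathcal G_d$. We consider two weightings, each with an associated exponent $a$.

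- *Size-uniform sampling* has $\kappa(T)=\int_0^1p^t(1-p)^{n-t}dp=1/\big((n+1)\binom nt\big)$. Here $a:=s$.
- *The Shapley kernel* has $\kappa(T)=\int_0^1p^{t-1}(1-p)^{n-t-1}dp$ for $0<t<n$, with the constraint $h=\nu$ at $\emptyset$ and $N$. Here $a:=s-1$.

For $s\le d\le n$, the worst-case bias is

$$
B_s(n,d):=\sup_{\|\nu\|_\infty\le1}|\phi_S(\nu)-\phi_S(\hat\nu_d)|.
$$

**Notation.** We put $x=2p-1=\cos\theta$ and $w=p(1-p)=\frac14\sin^2\theta$. The Legendre polynomial of degree $j$ in $x$, viewed as a function of $p$, is $P_j$. We set $\lambda_j:=j(j+1)$ and write $(u)_j$ for the rising factorial. Integrals without limits are over $p\in[0,1]$. Constants in $\lesssim$ and $\asymp$ depend only on $s$. All proofs are in Appendix A.

## 3 The Bias of Proxy-Based Shapley Interactions

The regression couples all Möbius coefficients, but it acts on each profile separately.

**Theorem 3.1 (Fitting truncates a Jacobi series).** *For either weighting and every game, the profile $(\hat\nu_d)_S$ is the orthogonal projection of $\nu_S$ onto the polynomials of degree at most $d-s$ in $L^2(w^a\,dp)$.*

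The fit thus gives little weight to the ends of $[0,1]$, whereas the index $\phi_S$ weights the whole interval equally. The resulting error has a closed form. For even $J\ge2$ and $a\ge1$, define

$$
e_{J,a}:=\sum_{i=0}^{a-1}c_iP_{J+2i},\qquad c_i:=\prod_{\substack{0\le l<a\\ l\ne i}}\frac{\lambda_{J+2l}}{\lambda_{J+2l}-\lambda_{J+2i}},\tag{1}
$$

and put $e_{J,0}:=0$. From now on, $J$ is the even number in $\{d-s+1,\,d-s+2\}$ unless stated otherwise.

**Corollary 3.2 (Exact bias).** *For every $n\ge d$ and every game,*

$$
\phi_S(\nu)-\phi_S(\hat\nu_d)=\int e_{J,a}\,\nu_S .
$$

The case $a=0$ recovers the exactness of Shapley-kernel regression for Shapley values [8, 9].

### 3.1 Growth of the Bias with Depth

The coefficients $c_i$ extrapolate from nodes near $d^2$ to the origin, and they have size $d^{a-1}$. For $a\ge2$, this outweighs the decay of the Legendre polynomials.

**Theorem 3.3 (Worst-case bias).** *Let $a\ge1$, $n\ge9(s+1)$ and $s\le d\le n/3$. Then*

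$$
B_s(n,d)\asymp d^{\,a-3/2}\prod_{i=1}^d\sqrt{\frac{n-i}{n+i}} .
$$

*If also $d\le n^{3/4}$, then $B_s(n,d)\asymp d^{\,a-3/2}e^{-d^2/(2n)}$.*

Under size-uniform sampling, Shapley values therefore have bias $O(d^{-1/2})$. For $s\ge2$, the bias instead rises to a peak of order $n^{(2s-3)/4}$ at $d\asymp\sqrt n$. At depth $d=\lfloor c\sqrt{n\ln n}\rfloor$, it tends to infinity if $0<c<\sqrt{s-3/2}$ and to zero if $c>\sqrt{s-3/2}$. Switching to the Shapley kernel postpones the problem by exactly one order.

The extremal games oscillate with the coalition size. From $a=3$ on, a single monotone game suffices.

**Theorem 3.4 (Monotone games).** *Let $a\ge1$. Every monotone game with values in $[0,1]$ satisfies $|\phi_S(\nu)-\phi_S(\hat\nu_d)|\lesssim d^{\,a-5/2}$. The rate is attained by the three-quarters majority game with veto players $S$,*

$$
\nu(T)=\mathbb 1\big[S\subseteq T\ \text{ and }\ |T\setminus S|\ge\tfrac34(n-s)\big].\tag{2}
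$$

*For this game and all sufficiently large $d$,*

$$
\lim_{n\to\infty}|\phi_S(\nu)-\phi_S(\hat\nu_d)|\asymp d^{\,a-5/2}.
$$

*Under size-uniform sampling, it also satisfies $\lim_{d\to\infty}\limsup_{n\to\infty}\mathbb E(\nu-\hat\nu_d)^2=0$.*

The true interaction in (2) tends to $1/4$. With three veto players and size-uniform sampling, the mean squared error of the proxy vanishes while the reported interaction diverges.

Next, let $\mu$ be a probability density on $[0,1]$. Write $B_s^\mu$ for the worst-case bias under the weights $\kappa(T)=\int p^t(1-p)^{n-t}\mu(p)\,dp$.

**Theorem 3.5 (Other samplers).** *If $\mu>0$ almost everywhere and $s\ge3$, then*

$$
\limsup_{d\to\infty}\ d^{\,5/2-s}\sup_nB^\mu_s(n,d)>0 .
$$

### 3.2 Optimal Correction without Residuals

We now fix size-uniform sampling. By Theorem 3.1, the proxy preserves many indices exactly:

$$
\phi_S^\rho(\hat\nu_d)=\phi_S^\rho(\nu)\qquad\text{whenever }\rho=w^sq\text{ with }\deg q\le d-s.\tag{3}
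$$

We can therefore extract a preserved index that is close to $\phi_S$.

A rule that is exact on all of $\mathcal G_d$ must return $\phi_S(\hat\nu_d)$, so any improvement gives up some exactness. We ask for exactness on $\mathcal G_\ell$ and measure the error against

$$
\delta_\ell(\nu):=\min_{h\in\mathcal G_\ell}\|\nu-h\|_\infty\le\|\nu\|_\infty .
$$

For $s\le\ell\le d$, let $m:=1+\lfloor(d-\ell)/(4s^2)\rfloor$ and $J':=J-2s^2(m-1)$. Define the *taper* $\rho$ by

$$
K_m:=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2,\qquad F:=1-(1-K_m^s)^s,\qquad \rho:=1-F\,e_{J',s}.\tag{4}
$$

These are polynomials in $p$ that do not depend on $n$. For $\ell<s$, we use the taper for $\ell=s$.

**Theorem 3.6 (Optimal correction).** *Let $-1\le\ell\le d$ and $g:=d-\ell+1$.*

*(a) For every $n\ge d$ and every game,*

$$
|\phi_S(\nu)-\phi^\rho_S(\hat\nu_d)|\lesssim\frac{d^{\,s-3/2}}{g^{\,s+1/2}}\;\delta_\ell(\nu).
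$$

*(b) If $n\ge\max\{d^2,9(s+1)\}$, then every map $\mathcal A:\mathcal G_d\to\mathbb R$, linear or not, satisfies*

$$
\sup_{\delta_\ell(\nu)\le1}|\phi_S(\nu)-\mathcal A(\hat\nu_d)|\gtrsim\frac{d^{\,s-3/2}}{g^{\,s+1/2}} .
$$

With $\ell=\lfloor d/2\rfloor$, the correction is exact on ensembles of depth $\ell$. It has bias $O(d^{-2})$ on *every* game bounded by one, including games that the proxy fits badly. The case $\ell=-1$ of (b) shows that this rate is optimal even without an exactness requirement.

Bias $\varepsilon$ thus needs depth $O(\varepsilon^{-1/2})$, independently of $n$. Vanishing bias costs little exactness: for pairs, it suffices that $g/d^{1/5}\to\infty$.

The bounds also transfer to imperfect fits. For $h\in\mathcal G_d$, let $\mathcal E(h):=\mathbb E(\nu-h)^2-\mathbb E(\nu-\hat\nu_d)^2$ be its excess risk.

**Proposition 3.7 (Imperfect fits).** *For the taper (4) and every $h\in\mathcal G_d$,*

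$$
\sum_{|S|=s}\big(\phi_S^\rho(h)-\phi_S^\rho(\hat\nu_d)\big)^2\lesssim\mathcal E(h)\cdot\begin{cases}\log(2d),&s=1,\\ d^{\,2s-2},&s\ge2.\end{cases}
$$

*The same bound holds with $\phi_S$ in place of $\phi_S^\rho$.*

These are the variance factors of [2, Theorem 3.3] with $d^2$ in place of $n$. In particular, let $s\ge2$ and let $n$ be as in Theorem 3.6(b). On the extremal game, every depth-$d$ ensemble with excess risk below a small constant times $1/d$ has uncorrected error of order $d^{s-3/2}$.

### 3.3 The Tapered Extraction Algorithm

Consider a leaf that is reached when $R\subseteq T\subseteq N\setminus L$. Its indicator has profile $(-1)^{|S\cap L|}p^{|R\setminus S|}(1-p)^{|L\setminus S|}$ if $S\subseteq L\cup R$, and zero otherwise. The general extraction formula of [2, Proposition 3.2] therefore takes the following form.

> **Algorithm 1: Tapered extraction**
>
> 1. Fit a depth-$d$ ensemble to size-uniform coalitions.
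> 2. Tabulate $I(i,j):=\int\rho\,p^i(1-p)^j$ for $i+j\le d-s$.
> 3. For each target $S$, sum $c\,(-1)^{|S\cap L|}\,I(|R\setminus S|,|L\setminus S|)$ over the leaves $(L,R)$ with $S\subseteq L\cup R$, where $c$ is the leaf value.

**Computational Complexity.** The table has $O(d^2)$ entries and depends on neither the game nor $n$. Once it is built, the cost is that of uncorrected ProxySHAP. Sets that lie on no root-to-leaf path still receive the value zero.

## 4 Examples

The values in this section are evaluations of Corollary 3.2 for size-uniform sampling as $n\to\infty$. They do not come from trained models.

**The Voting Game.** The table shows $\phi_S(\hat\nu_d)$ for the game (2). The true value is $0.25$ in every cell.

| | $d=4$ | $d=6$ | $d=8$ | $d=10$ |
|---|---|---|---|---|
| $s=1$ | 0.279 | 0.255 | 0.236 | 0.258 |
| $s=2$ | 0.301 | 0.283 | 0.193 | 0.272 |
| $s=3$ | 0.071 | 0.308 | 0.338 | 0.126 |
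| $s=4$ | 0.049 | 0.302 | 0.416 | 0.052 |

**Small Depths.** The taper (4) is designed for its rate, and it changes nothing when $d-\ell<4s^2$. At small depths, any $\rho$ allowed by (3) can be used, with bias at most $2^s\int|1-\rho|$. For pairs at $d=6$, the uncorrected worst-case bias is $4\int|2.4P_6-1.4P_8|\approx2.7$. The choice $\rho=1-4x^6+3x^8$ lowers it to $20/21$.

## 5 Conclusion

A better least-squares proxy need not have better Shapley interactions. Under size-uniform sampling, the worst-case bias at every order $s\ge2$ grows polynomially with depth until $d\asymp\sqrt n$. The proxy nevertheless determines these interactions to within $O(d^{-2})$, and tapered leaf weights recover them at this optimal rate.

**Limitations and future work.** Our results concern the population least-squares fit under i.i.d. sampling, and fits with small excess risk. We do not prove that greedy, regularized boosting reaches such a fit. Early stopping may itself damp the oscillations, which would be interesting to quantify. Theorem 3.5 does not cover mixing densities that depend on $n$, or the non-integrable weights of [11]. Our constants depend on $s$ and have not been optimized.

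## Appendix A: Proofs

We use the following standard facts [15, Chapters 4, 7 and 8]. The Gegenbauer polynomials $C_j^{(\beta)}(x)$ are orthogonal for the weight $(1-x^2)^{\beta-1/2}$ and have leading coefficient $2^j(\beta)_j/j!$. The case $\beta=1/2$ gives $P_j$, with $|P_j|\le1$ and $\int P_j^2=1/(2j+1)$. For fixed $\beta>0$ and $j\ge1$,

$$
|C_j^{(\beta)}(\cos\theta)|=O\big(j^{\beta-1}\sin^{-\beta}\theta\big)\quad\text{uniformly in }\theta\in(0,\pi),\tag{5}
$$

$$
C_j^{(\beta)}(\cos\theta)=c_{\beta,\theta}\,j^{\beta-1}\Big(\cos\big((j+\beta)\theta-\tfrac{\beta\pi}2\big)+O(1/j)\Big)\quad\text{for fixed }\theta\in(0,\pi),\tag{6}
$$

$$
\int_x^1(1-y^2)^{\beta-1/2}C_j^{(\beta)}(y)\,dy=\frac{2\beta}{j(j+2\beta)}(1-x^2)^{\beta+1/2}C_{j-1}^{(\beta+1)}(x),\tag{7}
$$

where $c_{\beta,\theta}>0$. Expanding a polynomial $q$ in Legendre polynomials gives

$$
\|q\|_\infty\le(\deg q+1)^2\|q\|_1\quad\text{on }[0,1].\tag{8}
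$$

Finally, $K_m$ is a polynomial of degree $2(m-1)$. It equals $1$ at both endpoints and satisfies $0\le K_m\le\min\{1,(m\sin\theta)^{-2}\}$.

### A.1 Proof of Theorem 3.1

Let $z_i:=\mathbb 1[i\in T]$ and $\chi_S:=\prod_{i\in S}(z_i-p)$. Checking on the monomials $\prod_{i\in A}z_i$ shows that every game $f$ satisfies

$$
\mathbb E_p[f\chi_S]=w^sf_S(p).\tag{9}
$$

Put $\alpha=1$ for size-uniform sampling and $\alpha=0$ for the Shapley kernel, so that $a=s+\alpha-1$. Fix a polynomial $q$ of degree at most $d-s$. Then $\chi_S\,q(p)$ has total degree at most $d$ in $(z,p)$. Replace each power $p^j$ in it by the Beta moment $(t+\alpha)_j/(n+2\alpha)_j$, where $t=\sum_iz_i$. This gives a game $G\in\mathcal G_d$ with

$$
\int p^t(1-p)^{n-t}w^{\alpha-1}\chi_S\,q\,dp=\kappa(T)G(T)
$$

for every $T$ in the regression sum.

If $\alpha=0$, the replacement evaluates at $p=0$ when $T=\emptyset$ and at $p=1$ when $T=N$. Hence $G(\emptyset)=G(N)=0$, so $G$ is a feasible direction for the constrained problem. In this case the residual $r:=\nu-\hat\nu_d$ also vanishes at $\emptyset$ and $N$.

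In both cases, the normal equations and (9) give

$$
0=\sum_T\kappa(T)r(T)G(T)=\int w^{\alpha-1}q\,\mathbb E_p[r\chi_S]=\int w^aq\,r_S .
$$

Since $(\hat\nu_d)_S$ has degree at most $d-s$, it is the stated projection. ∎

### A.2 Proof of Corollary 3.2

**Lemma A.1.** *A polynomial $\sum_j\xi_jP_j-1$ is divisible by $(1-p)^a$ if and only if $\sum_j\xi_jH(\lambda_j)=H(0)$ for all polynomials $H$ of degree less than $a$.*

*Proof.* The $i$-th derivative of $P_j$ at $p=1$ equals $H_i(\lambda_j)$, where $H_i(\lambda):=\frac1{i!}\prod_{l=0}^{i-1}(\lambda-\lambda_l)$. The polynomials $H_0,\dots,H_{a-1}$ span all polynomials of degree less than $a$, and $H_i(0)=\mathbb 1[i=0]$. ∎

**Lemma A.2.** *Let $J\ge2$ be any even number and let $1\le a\le s$. Then $e_{J,a}$ has degree $J+2a-2$, it is orthogonal to all polynomials of degree less than $J$, and $w^a$ divides $1-e_{J,a}$. Moreover, $(-1)^ic_i\asymp J^{a-1}$, and*

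$$
e_{J,a}=\sum_{i=0}^{a-1}\frac{(1/2)_i}{i!}\,\frac{J}{J+2i}\,\sin^{2i}\theta\;C_J^{(i+1/2)}(\cos\theta).\tag{10}
$$

*In particular,*

$$
|e_{J,a}|\lesssim\sum_{i=0}^{a-1}(J\sin\theta)^{i-1/2}.\tag{11}
$$

*Proof.* The degree and orthogonality are read off from (1). The $c_i$ are the Lagrange weights for evaluation at $0$, so Lemma A.1 gives divisibility by $(1-p)^a$. Since $e_{J,a}$ is even in $x$, divisibility by $p^a$ follows. Each factor of $c_i$ has absolute value $\asymp J$, and exactly $i$ factors are negative.

Formula (10) is clear for $a=1$. For $i\ge1$, the difference $e_{J,i+1}-e_{J,i}$ has degree $J+2i$, is divisible by $w^i$, and is orthogonal to all degrees below $J$. It is therefore a multiple of $(1-x^2)^iC_J^{(i+1/2)}$. By (1), its coefficient on $P_{J+2i}$ is

$$
\frac{(-1)^i(J)_{2i}}{4^i\,i!\,(J+i+\frac12)_i}.
$$

Compare leading coefficients, using $(\frac12)_{J+2i}=(\frac12)_i(i+\frac12)_J(J+i+\frac12)_i$. This gives the multiple stated in (10). The bound (11) then follows from (5). ∎

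To prove the corollary, write $e=e_{J,a}$ and note that $J-2\le d-s<J$. Thus $e$ is orthogonal to $(\hat\nu_d)_S$, and $1-e=w^aq$ with $\deg q\le d-s$. Both statements also hold for $a=0$. Theorem 3.1 gives

$$
\phi_S(\hat\nu_d)=\int(1-e)(\hat\nu_d)_S=\int(1-e)\,\nu_S .\qquad∎
$$

### A.3 Proof of Theorem 3.3

Let $M:=n-s+1$. The assumptions imply $d+s+2\le M/2$. Draw $p$ uniformly and then $\tau\sim\mathrm{Bin}(M-1,p)$, so that $\tau$ is uniform on $\{0,\dots,M-1\}$. Norms and inner products on this grid refer to the uniform probability measure. Define

$$
(\mathsf Bf)(t):=\mathbb E[f(p)\mid\tau=t].
$$

Its adjoint $\mathsf B^*$ is conditional expectation given $p$. Both operators are $L^1$ contractions.

**Step 1: Reduction to a norm.** Let $e=e_{J,a}$, and let $\bar\Delta(t)$ be the average of $\Delta_S\nu$ over the sets of size $t$ in $N\setminus S$. Then $\nu_S=\mathsf B^*\bar\Delta$, so the bias is $\langle\mathsf Be,\bar\Delta\rangle$. If $\|\nu\|_\infty\le1$, then $|\bar\Delta|\le2^s$. The game $\nu(T)=(-1)^{|S\setminus T|}\operatorname{sign}\big((\mathsf Be)(|T\setminus S|)\big)$ has $\bar\Delta=2^s\operatorname{sign}(\mathsf Be)$. Hence

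$$
B_s(n,d)=2^s\|\mathsf Be\|_1 .
$$

**Step 2: The $L^2$ norm.** We have $\mathsf Bp^j=(t+1)_j/(M+1)_j$. In particular, $\|\mathsf Be\|_1\to\|e\|_1$ as $n\to\infty$ for fixed $d$. Also, $\mathsf B^*t^j$ is a polynomial with leading term $(M-1)\cdots(M-j)\,p^j$. The self-adjoint operator $\mathsf B^*\mathsf B$ therefore preserves degrees, and, as in [16],

$$
\mathsf B^*\mathsf BP_j=\pi_jP_j,\qquad\pi_j:=\prod_{i=1}^j\frac{M-i}{M+i}\qquad(j<M).\tag{12}
$$

It follows that $\mathsf BP_j=\sqrt{\pi_j/(2j+1)}\,Q_j$, where the $Q_j$ are the orthonormal polynomials of the grid with positive leading coefficients. By Lemma A.2,

$$
\mathsf Be=\sum_{i<a}(-1)^i\gamma_iQ_{J+2i},\qquad0<\gamma_i\lesssim\gamma_0\asymp J^{a-3/2}\sqrt{\pi_J}.
$$

Thus $\|\mathsf Be\|_1\le\|\mathsf Be\|_2\lesssim\gamma_0$. It remains to prove the reverse inequality.

**Step 3: A pointwise bound.** Put $y:=(2t+1-M)/M\in(-1,1)$. The $Q_j$ are the discrete Chebyshev polynomials. On the grid they satisfy [17]

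$$
yQ_j=b_{j+1}Q_{j+1}+b_jQ_{j-1},\qquad b_j^2=\frac{j^2(1-j^2/M^2)}{4j^2-1},\qquad b_j\ge0 .
$$

Following [18], let $W_j:=b_{j+1}^2(Q_j^2+Q_{j+1}^2)-b_{j+1}yQ_jQ_{j+1}$. The recurrence gives $W_0=b_1^2\le\frac13$ and

$$
W_j-W_{j-1}=(b_{j+1}^2-b_j^2)Q_j^2\le0\qquad(1\le j\le J).
$$

Completing the square shows that $(b_{J+1}^2-y^2/4)Q_J^2\le W_J\le\frac13$. Since $J+1\le M/2$, we have $4b_{J+1}^2\ge\frac34$. Hence $|Q_J|\le4$ wherever $y^2\le\frac23$.

**Step 4: The $L^1$ norm.** Consider multiplication by $1-y^2$ in the basis $(-1)^{(j-J)/2}Q_j$, with $j$ even. Its diagonal entries are $1-b_j^2-b_{j+1}^2$ and its off-diagonal entries are $b_{j+1}b_{j+2}$. All are nonnegative. As $J\ge2$, the diagonal entry at $J$ is at least $1-\frac4{15}-\frac9{35}=\frac{10}{21}$. For every $k\ge1$, therefore,

$$
\big(\tfrac{10}{21}\big)^k\gamma_0\le\langle\mathsf Be,(1-y^2)^kQ_J\rangle\le4\|\mathsf Be\|_1+3^{-k}\|\mathsf Be\|_2 .
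$$

The second inequality uses Step 3 where $y^2\le\frac23$ and Cauchy–Schwarz elsewhere. Since $\frac{10}{21}>\frac13$, a large enough $k=k(s)$ gives $\|\mathsf Be\|_1\gtrsim\gamma_0$.

**Step 5: Conclusion.** We have $J\asymp d$, $|J-d|\le s$ and $|M-n|<s$. Hence $\pi_J\asymp\prod_{i\le d}\frac{n-i}{n+i}$. The logarithm of this product is $-d(d+1)/n+O(d^4/n^3)$, which gives the last claim. ∎

### A.4 Proof of Theorem 3.4

Let $E(p):=\int_p^1e_{J,a}$, so that $E(0)=E(1)=0$. By (10) and (7),

$$
E=\sum_{i=0}^{a-1}\eta_i\sin^{2i+2}\theta\;C_{J-1}^{(i+3/2)}(\cos\theta),\qquad\eta_i\asymp J^{-2}.
$$

By (5), the $i$-th term is $O(J^{i-3/2})$ uniformly. So $\|E\|_\infty\lesssim d^{a-5/2}$.

For a monotone game with values in $[0,1]$, the profile is a signed sum of $2^s$ nondecreasing functions with values in $[0,1]$. Integrating by parts in Corollary 3.2 bounds the error by $2^s\|E\|_\infty$.

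For the game (2), the profile converges boundedly to $\mathbb 1[p>\frac34]$ for $p\ne\frac34$. The error therefore tends to $E(\frac34)$, which corresponds to $\theta=\pi/3$. For the term $i=a-1$, the phase in (6) is

$$
\big(J+a-\tfrac12\big)\tfrac\pi3-\big(a+\tfrac12\big)\tfrac\pi2=(4J-2a-5)\tfrac\pi{12}.
$$

This is an odd multiple of $\pi/12$, so its cosine exceeds $\frac14$ in absolute value. This term thus has order $J^{a-5/2}$, and it dominates the others for large $J$.

For the last claim, let $u:=|T\setminus S|/(n-s)$. The game $\mathbb 1[S\subseteq T]\,q(u)$ lies in $\mathcal G_d$ whenever $\deg q\le d-s$. Its mean squared error is asymptotically at most $\int(\mathbb 1[p>\frac34]-q)^2$, and polynomials are dense in $L^2[0,1]$. ∎

### A.5 Proof of Theorem 3.5

Let $\psi_j$ be the orthonormal polynomials for the weight $\omega:=w^s\mu$. Put $\sigma_j:=\int\psi_j$ and $\bar B_d:=\sup_nB_s^\mu(n,d)$.

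We use the following consequence of [19, Theorem 2]. If an integrable weight $\omega$ is positive almost everywhere on a compact interval, then its orthonormal polynomials satisfy $\liminf_j\int|\psi_j|\,\omega>0$.

**Step 1: The limit of many players.** Fix a continuous $f$ with $|f|\le1$. Let $\nu(T)=\mathbb 1[S\subseteq T]f(u)$, with $u$ as in A.4. By uniqueness, $\hat\nu_d$ is symmetric in the players outside $S$. It is therefore the least-squares fit from the space of polynomials in $(z_S,u)$ that are multilinear in $z_S$ and have total degree at most $d$. This space does not depend on $n$.

As $n\to\infty$, the pair $(z_S,u)$ converges in law to $(z_S,p)$ with $p\sim\mu$. The limiting Gram matrix is nonsingular, so the fitted coefficients converge. In the limit, the space is the orthogonal sum over $A\subseteq S$ of $\{\chi_A\,q(p):\deg q\le d-|A|\}$. The coefficient of $\prod_{i\in S}z_i$ in the limiting fit is thus the $L^2(\omega)$ projection of $f$ onto degree $d-s$.

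The index $\phi_S$ averages the coefficient of $\prod_{i\in S}z_i$ over the equally spaced values of $u$. Passing to the limit gives

$$
\Big|\int f-\sum_{j\le d-s}\sigma_j\int f\psi_j\omega\Big|\le\bar B_d .
$$

Subtract the expressions for two consecutive depths and take the supremum over $f$. This yields

$$
|\sigma_j|\int|\psi_j|\,\omega\le\bar B_{j+s}+\bar B_{j+s-1}\qquad(j\ge1).\tag{13}
$$

**Step 2: The $\sigma_j$ are large.** Let $q:=K_m^s$, of degree $D=2s(m-1)$. By (8), $\int q\gtrsim m^{-2}$. Also $q^2w^s\le m^{-2s}$, so $\int q^2\omega\le m^{-2s}$. Expanding $q$ in the $\psi_j$ and applying Cauchy–Schwarz gives

$$
\sum_{j\le D}\sigma_j^2\ge\frac{(\int q)^2}{\int q^2\omega}\gtrsim m^{2s-4}.
$$

If $\bar B_d=o(d^{s-5/2})$, then (13) gives $\sigma_j=o(j^{s-5/2})$. For $s\ge3$, the left side would then be $o(m^{2s-4})$, a contradiction. ∎

### A.6 Proof of Theorem 3.6

**Part (a).** We may assume $\ell\ge s$, since raising $\ell$ to $s$ does not increase $\delta_\ell$ and changes $g$ by a bounded factor.

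The polynomial $F$ has degree $2s^2(m-1)\le(d-\ell)/2<J/2$. Hence $J'$ is even, $J'\ge2$ and $J'\asymp d$. Also $m\asymp g$. Put $e:=F\,e_{J',s}=1-\rho$. It has two properties.

First, $w^s$ divides both $1-F$ and $1-e_{J',s}$, so it divides $\rho$. Since $\deg\rho=J+2s-2\le d+s$, identity (3) applies.

Second, $e$ is orthogonal to every polynomial $q$ of degree at most $\ell-s$. Indeed, $2\deg F+\ell-s\le d-s<J$, so $\deg(Fq)<J'$.

For every $h\in\mathcal G_\ell$, these properties give

$$
|\phi_S(\nu)-\phi^\rho_S(\hat\nu_d)|=\Big|\int e\,(\nu-h)_S\Big|\le2^s\|e\|_1\|\nu-h\|_\infty .
$$

Now use (11), the bound $0\le F\le sK_m^s$, and $|dp|=\frac12\sin\theta\,d\theta$:

$$
\|e\|_1\lesssim\sum_{i<s}d^{\,i-1/2}\int_0^{\pi/2}\theta^{\,i+1/2}\min\{1,(m\theta)^{-2s}\}\,d\theta\lesssim\sum_{i<s}\frac{d^{\,i-1/2}}{m^{\,i+3/2}}\lesssim\frac{d^{\,s-3/2}}{g^{\,s+1/2}} .
$$

The middle step uses $2s>i+\frac32$, and the last uses $m\asymp g\lesssim d$.

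**Part (b).** Let

$$
\Gamma:=\max\{\phi_S(\nu):\hat\nu_d=0,\ \delta_\ell(\nu)\le1\}.
$$

The maximum exists because $\delta_\ell$ is a norm on $\mathcal G_d^\perp$. A maximizer and its negative have the same proxy, so every $\mathcal A$ errs by at least $\Gamma$ on one of them. We bound $\Gamma$ from below, using the notation of A.3 and the standard duality of optimal recovery [20].

**Step 1: Reduction to one variable.** By Hahn–Banach, the restriction of $\phi_S$ to $\mathcal G_d^\perp$ extends to a linear functional $\Lambda$ on all games with $|\Lambda|\le\Gamma\delta_\ell$. Thus $\Lambda(\nu)=\phi_S(\nu)-\mathbb E[G\nu]$ for some $G\in\mathcal G_d$.

Let $\bar G(t)$ be the average of $G(S\cup T)$ over the sets $T\subseteq N\setminus S$ of size $t$. It is a polynomial of degree at most $d$. For the games $\nu^f(T):=\mathbb 1[S\subseteq T]f(|T\setminus S|)$, we obtain

$$
\Lambda(\nu^f)=\Big\langle f,\ 1-\frac{(t+1)_s}{(M+1)_s}\,\bar G\Big\rangle .
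$$

The multiples of $(t+1)_s$ of degree at most $d+s$ are spanned by the $\mathsf Bp^j$ with $s\le j\le d+s$. Hence $\Lambda(\nu^f)=\langle f,\mathsf Be\rangle$ for a polynomial $e$ of degree at most $d+s$ such that $p^s$ divides $1-e$.

Taking $f=\operatorname{sign}(\mathsf Be)$ gives $\|\mathsf Be\|_1\le\Gamma$. Taking $f=Q_j$ with $j\le\ell-s$ gives $\nu^f\in\mathcal G_\ell$, so $\Lambda(\nu^f)=0$ and $e$ is orthogonal to $P_j$. Therefore

$$
e(1-p)=\sum_{j\in\mathcal I}\xi_jP_j(p),\qquad\mathcal I:=\{j\ge0:\ell-s<j\le d+s\},\qquad|\mathcal I|\lesssim g .
$$

**Step 2: Some coefficient is large.** Apply Lemma A.1 with $H(\lambda)=(\lambda_{d+s}-\lambda)^{s-1}$. We have $H(0)\ge d^{2s-2}$ and $|H(\lambda_j)|\lesssim(gd)^{s-1}$ for $j\in\mathcal I$. Hence

$$
\max_j|\xi_j|\gtrsim d^{\,s-1}g^{-s}.
$$

**Step 3: A large coefficient forces a large norm.** Let $v:=\mathsf B^*\mathsf Be$, so that $\|v\|_1\le\Gamma$. Let $\gamma$ be the largest absolute coefficient of $v$ in the orthonormal basis $\sqrt{2j+1}\,P_j$. By (12), only indices in $\mathcal I$ occur. The assumption on $n$ gives $\pi_j\gtrsim1$ for these indices, so

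$$
\gamma\gtrsim d^{\,s-3/2}g^{-s}.
$$

By (5), each basis function is $O(\sin^{-1/2}\theta)$, and hence $|v|\lesssim g\gamma\sin^{-1/2}\theta$. Split the integral that defines the largest coefficient at $\sin\theta=\varepsilon$. This gives

$$
\gamma\lesssim\varepsilon^{-1/2}\|v\|_1+g\gamma\varepsilon .
$$

Choosing $\varepsilon$ to be a small constant times $1/g$ yields

$$
\Gamma\ge\|v\|_1\gtrsim\gamma\,g^{-1/2}\gtrsim d^{\,s-3/2}g^{-s-1/2}.\qquad∎
$$

### A.7 Proof of Proposition 3.7

Let $f:=h-\hat\nu_d$, so that $\mathbb Ef^2=\mathcal E(h)$ by Pythagoras. For $0<p<1$, the functions $\chi_S/w^{s/2}$ are orthonormal under $\mathbb E_p$. Thus (9) and Bessel's inequality give $\sum_{|S|=s}w^sf_S^2\le\mathbb E_pf^2$. By Cauchy–Schwarz,

$$
\sum_{|S|=s}\Big(\int\rho f_S\Big)^2\le V\,\mathcal E(h),\qquad V:=\int\frac{\rho^2}{w^s}.
$$

The integrand of $V$ is a nonnegative polynomial of degree at most $2d$. The set of $p$ with $\sin\theta<1/(5d)$ has length at most $1/(25d^2)$, so by (8) it carries less than half of $V$. Outside this set, (11) and $0\le F\le1$ give $|\rho|\lesssim1+(d\sin\theta)^{s-3/2}$. Hence

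$$
V\lesssim\int_{1/(5d)}^{\pi/2}\big(1+(d\theta)^{2s-3}\big)\,\theta^{1-2s}\,d\theta .
$$

This is $O(\log 2d)$ for $s=1$ and $O(d^{2s-2})$ for $s\ge2$.

Finally, for $\ell=d$ we have $\rho=1-e_{J,s}$, so $\phi^\rho_S=\phi_S$ on $\mathcal G_d$. This gives the last assertion. ∎
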